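# One rotation for every number of retained core entries: the sharp loss of explained sum of squares in N-way PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Core arrays in N-way PCA are rotated so that a few entries carry much of the sum of squares. For matrices, the singular value decomposition is best for every number $k$ of retained entries. For $N\ge3$ the best rotation depends on $k$, and we determine the worst-case cost of using a single one. An explicit criterion is introduced. For any real $N$-way core with $p\ge16$ entries, each of its global maximizers over orthogonal rotations retains, for all $k$ simultaneously, at least $c_N(\ln\ln p/\ln p)^N$ times the largest sum of squares that any rotation can place in $k$ entries. For every $N\ge3$ there are cores with equal sides for which no rotation does better, apart from a constant depending on $N$. A second criterion loses only $O(\ln^{N+\varepsilon}2k)$, whatever the size of the array. By contrast, the global maximizer of the variance-of-squares can lose a power of $p$. The analogous polylogarithmic statement for residual sums of squares is shown to be false.

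*Keywords:* Tucker model; Core array; Simple structure; Orthogonal rotation; Eckart–Young theorem; Majorization

## 1. Introduction

The Tucker model of N-way principal component analysis (PCA) describes a data array $X$ by

$$\operatorname{vec}X\approx(A_1\otimes\cdots\otimes A_N)\operatorname{vec}C, \tag{1}$$

where the $A_m$ have orthonormal columns and the core $C$ has order $(s_1,\dots,s_N)$. For matrices $P_1,\dots,P_N$, define the array $C\cdot(P_1,\dots,P_N)$ by

$$\operatorname{vec}\bigl(C\cdot(P_1,\dots,P_N)\bigr)=(P_1^{\mathrm T}\otimes\cdots\otimes P_N^{\mathrm T})\operatorname{vec}C. \tag{2}$$

If the $P_m$ are orthogonal, we call this core *equivalent* to $C$. It gives the same fit once $A_m$ is replaced by $A_mP_m$.

Many criteria have been proposed for choosing a simple core among the equivalent ones. They include slice-wise diagonality (Kroonenberg, 1983), body diagonality (Kiers, 1992) and the variance-of-squares (Henrion and Andersson, 1999). The oblique simplimax method (Kiers, 1998) fixes the number of small entries in advance. Andersson and Henrion (1999) gave one algorithm for all differentiable criteria. In their application they judged the outcome by the cumulated curve of ordered squared entries, and found the rotated core superior to the unrotated one along this curve. This suggests a question that precedes the choice of a criterion. Is there always one rotation that competes with *all* other rotations along the *whole* curve, and which criterion selects it?

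For $N=2$ the Eckart–Young theorem gives a perfect answer. Exact extensions to $N\ge3$ fail (Kolda, 2001; Vannieuwenhoven et al., 2014). Recent work identifies special arrays whose decompositions keep some properties of the singular value decomposition (Ribot et al., 2024; Ribot, 2026), but even their truncations need not be optimal. For arbitrary arrays, the higher-order singular value decomposition is quasi-optimal when an entire subblock is retained (De Lathauwer et al., 2000; see Fahrbach and Ghadiri, 2025, for tightness). This does not cover $k$ freely placed entries, for which we know of no earlier uniform guarantee with a loss smaller than a power of the array size.

We show that the worst-case loss for cores with $p$ entries is at most of order $(\ln p/\ln\ln p)^N$, and exactly of this order for equal sides and $N\ge3$. The upper bound is attained by a criterion without tuning parameters.

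Treating many objectives at once by approximate majorization is an idea from resource allocation; see Goel and Meyerson (2006). Maximizing a product of utilities goes back to Nash (1950). On a convex feasible set, one balances two solutions by averaging them. An average of equivalent cores is generally not an equivalent core, so our main task is to find a substitute for averaging. This is done in Section 3. Sections 4 and 5 contain the upper and lower bounds, and Section 6 treats the variance-of-squares and residuals.

## 2. Criteria based on the cumulated curve

All cores are real and nonzero, $p=s_1\cdots s_N\ge2$, and $\|\cdot\|$ is the Frobenius norm. The symbols $c_N,C_N$ denote positive constants depending only on $N$. For an array $Y$ and a set $S$ of cells, $Y_S$ is obtained by setting the entries outside $S$ to zero. Put

$$F_k(D)=\max_{|S|\le k}\|D_S\|^2,\qquad F_k^*=\max\{F_k(D):D\text{ equivalent to }C\}. \tag{3}$$

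For a least-squares core, $F_k(D)$ is the sum of squares explained by the $k$ leading factor combinations. If $C$ is the data array itself, $F_k^*$ is the most that any model (1) with $k$ nonzero core entries can explain. We shall use the elementary relations

$$\|D\|^2/p\le F_k(D)\le F_l(D)\le (l/k)F_k(D)\qquad(k\le l). \tag{4}$$

Given finitely many weights $\alpha_j\ge0$, consider the criterion

$$v_\alpha(D)=\sum_j\alpha_j\ln F_j(D). \tag{5}$$

The member of this family that we propose is

$$v(D)=\sum_{j=1}^p\omega_j\ln F_j(D),\qquad \omega_j=\sqrt{\ln(j+1)}-\sqrt{\ln j}. \tag{6}$$

It is a weighted area under the logarithm of the cumulated curve. Its evaluation requires only sorting the entries, and no knowledge of the $F_k^*$. A *maximizer* will always mean a global maximizer among the cores equivalent to $C$. One exists by compactness.

## 3. A procedure for merging two cores

We want to transfer part of the simple structure of a core $T$ to an equivalent core $D$, while doing little damage to the cumulated curve of $D$. The transfer proceeds one mode at a time.

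### 3.1. Transformation of a single mode

Throughout this subsection the following data are fixed:

- matrices $X\ne0$ and $X'$ of order $(s,q)$, where $sq=p$;
- an orthogonal matrix $V$ with columns $v_1,\dots,v_s$;
- a set $S$ of cells with $E=\|(V^{\mathrm T}X')_S\|^2>0$;
- a number $0<\delta\le1/10$, a number $\gamma>0$, and finitely many weights $\gamma_j\ge0$ with sum at most one.

We say that $S'$ *descends* from $S$ if it arises from a subset of $S$ by an injective renumbering of rows. We seek an orthogonal $P$ and such a set $S'$ for which $E'=\|(P^{\mathrm T}X')_{S'}\|^2$ satisfies

$$\sum_j\gamma_j\ln\frac{F_j(P^{\mathrm T}X)}{F_j(X)}+\gamma\ln\frac{E'}{E}\ \ge\ -10\delta+\gamma\ln\frac{\delta}{400}. \tag{7}$$

The first construction turns the axes through a small angle.

**Lemma 1.** *There are an orthogonal $P$ and a set $S'$ descending from $S$ that satisfy* (7).

**Proof.** For $s=1$ take $P=1$ and $S'=S$. Otherwise put $h=\lfloor s/2\rfloor\ge s/3$.

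If $y$ is uniform on $[-1,1]$, then for real $a_0$ and $a$,

$$\mathbb E\ln(a_0+ay)^2\ge\ln a^2-2,\qquad \mathbb E\ln(1+ay)^2\ge-2a^2. \tag{8}$$

The first inequality holds because, among intervals of given length, the centred one minimizes the integral of $\ln x^2$. It implies the second for $|a|\ge1$. For $|a|<1$, the second expectation equals $-\sum_{l\ge1}a^{2l}/(l(2l+1))\ge-a^2$.

Select the $h$ rows of $(V^{\mathrm T}X')_S$ of largest norm. Let $Z$ be the matrix of these rows, normalized so that $\|Z\|=1$, and let $\widetilde V$ consist of the corresponding columns of $V$. Then $\langle Z,\widetilde V^{\mathrm T}X'\rangle\ge\sqrt{E/3}$.

The coordinate projectors $\Pi_H$ with $|H|=h$ have average $(h/s)I$. Hence some $H$ satisfies $\langle Z,(\Pi_H\widetilde V)^{\mathrm T}X'\rangle\ge\sqrt{E/27}$. The rows $H$ of $\widetilde V$ form a square contraction, that is, a matrix of spectral norm at most one. A linear form attains its maximum over square contractions at an orthogonal matrix. Thus the coordinate subspace $\mathbb R^H$ has an orthonormal basis $W=(w_1,\dots,w_h)$ with

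$$\langle Z,W^{\mathrm T}X'\rangle\ge\sqrt{E/27}. \tag{9}$$

Choose a set $H'$ of $h$ coordinates disjoint from $H$. Let $U=(u_1,\dots,u_h)$ list the unit vectors $e_i$, $i\in H'$, in uniformly random order and with independent random signs. Independently, let $t$ be uniform on $[-\sqrt\delta,\sqrt\delta]$. With $\Pi=\Pi_{H\cup H'}$, define

$$J=WU^{\mathrm T}-UW^{\mathrm T},\qquad P=I-\Pi+\frac{\Pi+tJ}{\sqrt{1+t^2}}.$$

Since $J^{\mathrm T}=-J$, $J\Pi=\Pi J=J$ and $J^2=-\Pi$, the matrix $P$ is orthogonal.

For $i\in H'$, the vector $Je_i$ is, up to sign, a uniformly chosen column of $W$. For $i\in H$, it equals $-\sum_a(w_a)_iu_a$, where $\sum_a(w_a)_i^2=1$. For any other $i$ it is zero. Consequently,

$$\mathbb E\langle Je_i,x\rangle^2\le\|x\|^2/h\le3\|x\|^2/s\qquad(x\in\mathbb R^s). \tag{10}$$

Let $S_j$ be a set attaining $F_j(X)$. In each column, the mean square of the entries in $S_j$ is at least the mean square of the whole column. Therefore (10) gives $\mathbb E\|(J^{\mathrm T}X)_{S_j}\|^2\le3F_j(X)$. By the Cauchy–Schwarz inequality,

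$$\beta_j=\langle X_{S_j},J^{\mathrm T}X\rangle/F_j(X)\quad\text{satisfies}\quad\mathbb E\beta_j^2\le3.$$

The entries of $P^{\mathrm T}X$ are at least as large in modulus as those of $(X+tJ^{\mathrm T}X)/\sqrt{1+t^2}$. Testing the latter matrix against $X_{S_j}$ gives

$$F_j(P^{\mathrm T}X)\ge F_j(X)\,\frac{(1+t\beta_j)^2}{1+t^2}.$$

By (8), the expectation of $\ln(F_j(P^{\mathrm T}X)/F_j(X))$ is at least $-6\delta-\delta$.

Finally, obtain $S'$ by moving the cells of $S$ in the $a$th selected row to the row $i$ with $u_a=\pm e_i$. Since $PU=(U+tW)/\sqrt{1+t^2}$,

$$E'\ge\tfrac12\bigl(\langle Z,U^{\mathrm T}X'\rangle+t\langle Z,W^{\mathrm T}X'\rangle\bigr)^2.$$

By (8) and (9), $\mathbb E\ln(E'/E)\ge\ln(\delta/(54e^2))\ge\ln(\delta/400)$. Thus (7) holds in expectation, and hence for some outcome. □

Lemma 1 suffices for a loss of order $\ln^Np$. To reach the sharp order we must also reduce the number of cells. The second construction does this by replacing a small fraction of the axes outright. It uses two known facts, whose short proofs we include. The first is standard vertex rounding (cf. Beck and Fiala, 1981). The second is a form of Theorem 4.2 of Song and Xia (2024).

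**Lemma 2.** (a) *Given $d$ linear forms on $\mathbb R^s$ and a point of $[0,1]^s$, there is a point of $[0,1]^s$ with the same values of the forms and with at most $d$ coordinates outside $\{0,1\}$.*

(b) *Given a contraction $M$ of order $(s,r)$ and $d\le s-r$ linear forms on matrices of this order, there is a matrix with orthonormal columns at which the forms take the same values as at $M$.*

**Proof.** For (a), take a vertex of the intersection of the cube with the level set of the forms. If it had more than $d$ fractional coordinates, it could be moved in two opposite directions within this set.

For (b), write the forms as $\langle G_l,\cdot\rangle$. After multiplying $M$ and the $G_l$ on the right by one orthogonal matrix, we may assume that the columns of $M$ are mutually orthogonal. Their lengths are at most one. Since $r-1+d<s$, some nonzero $z$ is orthogonal to the first column of every $G_l$ and to all columns of $M$ except possibly the first. Add a multiple of $z$ to the first column so that its length becomes one. This preserves orthogonality and the values of the forms. Repeat for the other columns. □

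Put

$$s_0=8\delta^{-2}\ln p. \tag{11}$$

**Lemma 3.** *If $s\ge s_0$, then $P$ and $S'$ in Lemma 1 can be chosen so that, in addition, either $|S'|\le\lceil\delta|S|\rceil$ or $S'$ meets at most $s_0$ rows.*

**Proof.** Let $k_1,\dots,k_g$ be the numbers $\lceil(1+\delta)^l\rceil$ with integer $l\ge0$ and $(1+\delta)^l\le p$. Then $g\le1+2\delta^{-1}\ln p$, so

$$3g+4\le\delta s_0\le\delta s. \tag{12}$$

Let $Y_l$ be the restriction of $X$ to $k_l$ entries of largest modulus.

First we free some axes. Apply Lemma 2(a) to the point $(2\delta,\dots,2\delta)$, the form $\sum_iy_i$ and the $g$ forms $\sum_iy_i\|e_i^{\mathrm T}Y_l\|^2$. At least $2\delta s-g-1$ coordinates of the resulting point equal one. Delete the corresponding columns of the identity matrix and call the remaining matrix $A$. The matrices $\widetilde Y_l=A^{\mathrm T}Y_l$ satisfy

$$\|\widetilde Y_l\|^2\ge(1-2\delta)F_{k_l}(X). \tag{13}$$

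Next we select new axes. Discard from $S$ the cells at which the squared entry of $V^{\mathrm T}X'$ is less than $E/(2|S|)$. Let $E_i$ be the sum of squares of the remaining cells in row $i$, so that $\sum_iE_i\ge E/2$. Put $\Delta(x)=V\operatorname{diag}(x)V^{\mathrm T}$. Apply Lemma 2(a) to $(\delta,\dots,\delta)$ and the $g+2$ forms

$$\sum_ix_i,\qquad\sum_ix_iE_i,\qquad\langle\widetilde Y_l,A^{\mathrm T}\Delta(x)X\rangle\quad(l=1,\dots,g).$$

For the resulting $x$, write $\Delta=\Delta(x)$ and set

$$M=\bigl[\,(I-\Delta)A\ \ \big|\ \ (\sqrt{x_i}\,v_i)_{i:\,x_i>0}\,\bigr].$$

This is a contraction, because $MM^{\mathrm T}\preceq(I-\Delta)^2+\Delta\preceq I$. At most $\delta s+g+2$ of the $x_i$ are positive. By (12), the number of columns of $M$ is therefore at most $s-\delta s+2g+3\le s-g-1$. Since $\Delta(\delta,\dots,\delta)=\delta I$, the first block of $M^{\mathrm T}X$ satisfies

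$$\langle\widetilde Y_l,A^{\mathrm T}(I-\Delta)X\rangle=(1-\delta)\|\widetilde Y_l\|^2. \tag{14}$$

The remaining cells of $S$ in rows with $x_i>0$ reappear in the second block of $M^{\mathrm T}X'$, with total sum of squares $\sum_ix_iE_i\ge\delta E/2$. There are two cases.

- If the rows with $0<x_i<1$ contribute at least $\delta E/4$, let $S'$ consist of their cells. It meets at most $g+2\le s_0$ rows.
- Otherwise the rows with $x_i=1$ contribute at least $\delta E/4$. Let $S'$ consist of all their cells, or of $\lceil\delta|S|\rceil$ of them if there are more. Each of these cells has square at least $E/(2|S|)$.

In both cases $Y'=(M^{\mathrm T}X')_{S'}$ satisfies $\|Y'\|^2\ge\delta E/4$.

The left sides of (14) and $\langle Y',M^{\mathrm T}X'\rangle$, with $Y'$ held fixed, are $g+1$ linear forms in $M$. By Lemma 2(b), replace $M$ by a matrix with orthonormal columns having the same values, and complete it to an orthogonal $P$. The Cauchy–Schwarz inequality and (13) yield

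$$E'\ge\delta E/4,\qquad F_{k_l}(P^{\mathrm T}X)\ge(1-\delta)^2(1-2\delta)F_{k_l}(X).$$

Every $j\le p$ lies in some interval $[k_l,(1+\delta)k_l]$. Hence (4) gives $F_j(P^{\mathrm T}X)\ge(1-5\delta)F_j(X)\ge e^{-10\delta}F_j(X)$. For $j>p$ the value of $F_j$ is unchanged. This proves (7). □

### 3.2. Application to core arrays

**Lemma 4.** *Let $D$ and $T$ be equivalent cores, $\sum_j\alpha_j\le1$, $1\le k\le p$ and $0<\delta\le1/10$. Put*

$$k'=\min\bigl\{k,\ \max\{\lceil\delta k\rceil,\lfloor s_0^N\rfloor\}\bigr\}.$$

*Suppose that $K\ge k'$ is an integer with $\gamma:=\sum_{j=k'}^K\alpha_j\ge10\delta$. Then there is an equivalent core $D'$ with*

$$v_\alpha(D')-v_\alpha(D)\ge\gamma\ln\left[\Bigl(\frac{\delta}{1100}\Bigr)^N\frac{F_k(T)}{F_K(D)}\right]. \tag{15}$$

**Proof.** Write $T=D\cdot(V_1,\dots,V_N)$. Set $\gamma_j=0$ for $k'\le j\le K$ and $\gamma_j=\alpha_j$ otherwise. We choose $P_1,\dots,P_N$ successively and follow the two cores

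$$D^m=D\cdot(P_1,\dots,P_m,I,\dots,I),\qquad T^m=D\cdot(P_1,\dots,P_m,V_{m+1},\dots,V_N),$$

together with a set $S^m$ of cells of $T^m$. Initially, $S^0$ is a set of $k$ cells attaining $F_k(T)$.

At step $m$, let $X$ be the mode-$m$ unfolding of $D^{m-1}$, and write the mode-$m$ unfolding of $T^{m-1}$ as $V_m^{\mathrm T}X'$. Obtain $P_m$ and $S^m$ from Lemma 1 if $s_m<s_0$, and from Lemma 3 otherwise. At the end, $D^N=T^N=:D'$.

No step increases the number of cells, or the number of distinct indices that they use in any mode. Either some step reduces the number of cells to at most $\lceil\delta k\rceil$, or the final set uses at most $s_0$ indices in every mode. Thus $|S^N|\le k'$.

Let $\bar E$ be the sum of squares of $D'$ on $S^N$. Adding the $N$ inequalities (7) and using $10\delta\le\gamma$, we obtain

$$\sum_j\gamma_j\ln\frac{F_j(D')}{F_j(D)}+\gamma\ln\frac{\bar E}{F_k(T)}\ge N\gamma\ln\frac{\delta}{400e}.$$

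For $k'\le j\le K$ we have $F_j(D')/F_j(D)\ge\bar E/F_K(D)$. These indices therefore contribute at least $\gamma\ln(\bar E/F_K(D))$ to $v_\alpha(D')-v_\alpha(D)$. Since $400e<1100$, (15) follows. □

## 4. Properties of the maximizers

We begin with arbitrary weights. The resulting bound does not involve the size of the core.

**Theorem 1.** *If $\sum_j\alpha_j\le1$, then every maximizer $D$ of $v_\alpha$ satisfies*

$$F_k(D)\ge(\alpha_k/11000)^NF_k^*\qquad(1\le k\le p).$$

**Proof.** Suppose $\alpha_k>0$. Apply Lemma 4 with $K=k$, $\delta=\alpha_k/10$ and a core $T$ attaining $F_k^*$. The left side of (15) is not positive. □

**Corollary 1.** *For $\varepsilon>0$ there is $c_{N,\varepsilon}>0$ such that every $N$-way core, of any order, has an equivalent core $D$ with*

$$F_k(D)\ge c_{N,\varepsilon}(\ln2k)^{-N-\varepsilon}F_k^*\qquad(1\le k\le p).$$

**Proof.** For $2^l\le p$ put $\alpha_{2^l}=(l+1)^{-1-\varepsilon/N}/\zeta(1+\varepsilon/N)$, where $\zeta$ is the Riemann zeta function. Let all other weights vanish. If $2^l\le k<2^{l+1}$, then $F_k(D)\ge F_{2^l}(D)$ and $F^*_{2^l}\ge F_k^*/2$. Now apply Theorem 1. □

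We come to the main result. It also allows the analyst to retain $B$ times as many entries as the competing rotation. The basic case is $B=1$.

**Theorem 2.** *Let $C$ be an $N$-way core of any order with $p\ge16$ entries, and let $D$ be a maximizer of the criterion* (6). *Then, for all integers $1\le k,B\le p$,*

$$F_{Bk}(D)\ \ge\ c_N\left(\frac{\ln(B\ln p)}{\ln p}\right)^{N}F_k^*. \tag{16}$$

**Proof.** Put $\lambda=\ln p$ and $\mu=\ln(B\lambda)$, so that $1\le\mu\le2\lambda$. For bounded $p$, (16) follows from (4) by decreasing $c_N$. We may thus assume $p\ge p_0(N)$.

Take $\alpha_j=\omega_j/\sqrt{3\lambda}$ for $1\le j<p^3$. These weights sum to one. The terms with $j>p$ are invariant under rotation, so $D$ maximizes $v_\alpha$. In Lemma 4 choose

$$\delta=\frac{\mu}{180\lambda},\qquad K=2Bk<p^3.$$

The sum defining $\gamma$ telescopes, and

$$\gamma\ge\frac{\sqrt{\ln K}-\sqrt{\ln k'}}{\sqrt{3\lambda}}\ge\frac{\ln(K/k')}{2\sqrt{3\lambda\ln K}}\ge\frac{\ln(K/k')}{6\lambda}. \tag{17}$$

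We verify $\gamma\ge10\delta=\mu/(18\lambda)$ in three cases.

*Case 1: $B\ge\sqrt\lambda$.* Here $\ln(K/k')\ge\ln B\ge\mu/3$, which suffices.

*Case 2: $B<\sqrt\lambda$ and $k\ge\sqrt\lambda\,s_0^N$.* Here $\mu\le\frac32\ln\lambda$, so $\delta\le1/\sqrt\lambda$ and $k'\le2k/\sqrt\lambda$. Therefore $\ln(K/k')\ge\ln(B\sqrt\lambda)\ge\mu/2$.

*Case 3: $B<\sqrt\lambda$ and $k<\sqrt\lambda\,s_0^N$.* Since $s_0\le8\cdot180^2\lambda^3$, we have $\ln K\le C_N\ln\lambda$. Also $K/k'\ge2$. The middle bound in (17) gives $\gamma\ge c_N(\lambda\ln\lambda)^{-1/2}$. As $\mu\le\frac32\ln\lambda$, this exceeds $\mu/(18\lambda)$ for $p\ge p_0(N)$.

Lemma 4, with $T$ attaining $F_k^*$, now gives $F_K(D)\ge(\delta/1100)^NF_k^*$. Finally, $F_{Bk}(D)\ge F_K(D)/2$. □

In particular, for fixed $0<\varepsilon\le1$, retaining $\lceil p^\varepsilon\rceil k$ entries of this one core secures a fraction of $F_k^*$ that depends only on $N$ and $\varepsilon$. Theorem 2 also covers a whole class of other criteria.

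**Corollary 2.** *Under the assumptions of Theorem 2, put $\theta=c_N(\ln\ln p/\ln p)^N$, and let $D^{\circ2}$ denote the vector of squared entries of $D$. For every symmetric, convex, coordinatewise nondecreasing function $\Phi$ on $[0,\infty)^p$ and every equivalent core $T$,*

$$\Phi(D^{\circ2})\ge\Phi(\theta\,T^{\circ2}).$$

**Proof.** By (16) with $B=1$, the vector $D^{\circ2}$ weakly majorizes $\theta T^{\circ2}$. Functions of the stated kind preserve this order (Marshall et al., 2011, Chapter 3). □

No global optimization is needed if one only wants to compete with a given list $\mathcal T$ of equivalent cores. Such a list might come from running the algorithm of Andersson and Henrion (1999) with several criteria and starting points. Let $p\ge p_0(N)$, and take $\alpha$ and $\delta$ from the proof of Theorem 2 with $B=1$.

**Algorithm 1.**

1. Set $D:=C$.
2. Look for $T\in\mathcal T$ and $k\le p$ with $F_k(D)<(2e)^{-1}(\delta/1100)^NF_k(T)$. If there are none, stop.
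3. Replace $D$ by the core $D'$ of Lemma 4 for $K=2k$, and go to 2.

By (15), each replacement raises $v_\alpha$ by at least $10\delta\ge1/(18\ln p)$. By (4), the values of $v_\alpha$ lie in an interval of length $\ln p$. The algorithm therefore stops after at most $18\ln^2p$ replacements, however long the list is. Its output satisfies $F_k(D)\ge c_N(\ln\ln p/\ln p)^NF_k(T)$ for all $k$ and all $T\in\mathcal T$.

## 5. Sharpness of the bounds

We now construct cores containing several sparse structures of very different sizes, each visible in its own system of axes. Every rotation must divide its axes among these structures in all $N$ modes.

**Theorem 3.** *Let $N\ge3$ and $n\ge n_0(N)$, and put $R=\lceil\ln^Nn\rceil$. Let $B,L$ be positive integers with $(BR^6)^L\le n^{1/10}$. Then there are a core $C$ of order $(n,\dots,n)$ and integers $k_1<\dots<k_L\le n^N$ such that every equivalent core $D$ satisfies*

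$$\sum_{j=1}^L\left(\frac{F_{Bk_j}(D)}{F^*_{k_j}}\right)^{1/N}\le4. \tag{18}$$

**Proof.** Note that $L\le\ln n$ and $B\le n^{1/10}$. Write $\|Y\|_{(k)}=F_k(Y)^{1/2}$. This is a norm, and it is dominated by $\|Y\|$. Put

$$k_j=\lceil n^{2.2}\rceil(BR^6)^{j-1},\qquad\eta_j=k_j/n^N\le2n^{-0.7},\qquad\tau=n^{-1/10}.$$

*The systems of axes.* Choose orthogonal matrices $U_1,\dots,U_L$ such that all entries of $U_i^{\mathrm T}U_j$, $i\ne j$, have modulus at most $n^{-1/3}$. Independent Haar matrices have this property with probability tending to one. For orthogonal $Q$, let $Q^\sharp$ keep only the entries of modulus greater than $\tau$, and put $\rho(Q)=\|Q^\sharp\|^2/n$. Then

$$\sum_{j=1}^L\rho(U_j^{\mathrm T}P)\le2\qquad\text{for every orthogonal }P. \tag{19}$$

Indeed, let $x$ be a column of $P$. At most $L\tau^{-2}$ columns $u$ of $U_1,\dots,U_L$ satisfy $|\langle u,x\rangle|>\tau$. Their Gram matrix has spectral norm at most $1+L\tau^{-2}n^{-1/3}\le2$. Hence their squared inner products with $x$ sum to at most 2. Averaging over $x$ gives (19).

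*The sparse structures.* Let $T_j$ have independent entries, equal to $+1$ and to $-1$ with probability $\eta_j/2$ each, and zero otherwise. Fix a tuple $\mathbf Q=(Q_1,\dots,Q_N)$ of orthogonal matrices, and let $\mathbf Q^\sharp=(Q_1^\sharp,\dots,Q_N^\sharp)$. By independence,

$$\mathbb E\|T_j\cdot\mathbf Q^\sharp\|^2=k_j\prod_m\rho(Q_m).$$

Each entry of $T_j\cdot\mathbf Q-T_j\cdot\mathbf Q^\sharp$ is a linear combination of the entries of $T_j$. Its coefficients have modulus at most $\tau$ and sum of squares at most one. By Bernstein's inequality and a union bound, the largest modulus of these $n^N$ entries has expectation at most $C_N(\sqrt{\eta_j\ln n}+\tau\ln n)$, which is of order $\tau\ln n$. The same argument with $\tau$ replaced by 1 applies to $T_i\cdot\mathbf Q$. Thus, for all $i,j$,

$$
\begin{aligned}
\mathbb E\|T_j\cdot\mathbf Q\|_{(Bk_j)}&\le\Bigl(k_j\prod_m\rho(Q_m)\Bigr)^{1/2}+C_N\sqrt{Bk_j}\,\tau\ln n,\\
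\mathbb E\|T_i\cdot\mathbf Q\|_{(Bk_j)}&\le C_N\sqrt{Bk_j}\,\ln n.
\end{aligned} \tag{20}
$$

*Uniformity in $\mathbf Q$.* A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by more than $t$ with probability at most $e^{-t^2/8}$ (Boucheron et al., 2013, Theorem 6.10). Apply this to the norms in (20), with $t=n^{1.05}$.

The orthogonal group has an $n^{-N}$-net in spectral norm with at most $(3n^N)^{n^2}$ elements. A union bound over $i$, $j$ and all $N$-tuples from this net gives a failure probability of at most

$$L^2\exp\bigl(C_Nn^2\ln n-n^{2.1}/8\bigr)\to0.$$

Passing from $\mathbf Q$ to a nearest tuple of the net changes each norm, and its mean, by at most $Nn^{-N}n^{N/2}\le1$. So, with probability tending to one, no norm in (20) exceeds its mean by more than $2n^{1.05}\le2n^{-0.05}\sqrt{k_j}$, for any $\mathbf Q$.

For large $n$ we can therefore fix $T_1,\dots,T_L$ such that $k_j/2\le\|T_j\|^2\le2k_j$ and, for all $\mathbf Q$, $i$ and $j$,

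$$
\begin{aligned}
\|T_j\cdot\mathbf Q\|_{(Bk_j)}&\le\sqrt{k_j}\,\Bigl[\Bigl(\prod_m\rho(Q_m)\Bigr)^{1/2}+\frac1R\Bigr],\\
\|T_i\cdot\mathbf Q\|_{(Bk_j)}&\le R\sqrt{Bk_j}.
\end{aligned} \tag{21}
$$

*The core.* Define

$$C=\sum_{i=1}^L\frac{R^i}{\sqrt{k_i}}\;T_i\cdot(U_i^{\mathrm T},\dots,U_i^{\mathrm T}).$$

In $D=C\cdot(P_1,\dots,P_N)$, the array $T_i$ is transformed by $(U_i^{\mathrm T}P_1,\dots,U_i^{\mathrm T}P_N)$. Fix $j$ and measure the summands of $D$ in the norm $\|\cdot\|_{(Bk_j)}$. A summand with $i<j$ has norm at most $\sqrt2R^i$. By (21), a summand with $i>j$ has norm at most

$$R^{i+1}\sqrt{Bk_j/k_i}\le R^{j+1-2(i-j)}.$$

Together, the summands with $i\ne j$ contribute at most $4R^{j-1}$. The choice $P_1=\dots=P_N=U_j$ then shows that

$$(F^*_{k_j})^{1/2}\ge R^j/\sqrt2-4R^{j-1}\ge R^j/2.$$

For arbitrary $P_m$, put $\rho_{jm}=\rho(U_j^{\mathrm T}P_m)$. By (21),

$$F_{Bk_j}(D)^{1/2}\le R^j\Bigl[\Bigl(\prod_m\rho_{jm}\Bigr)^{1/2}+\frac5R\Bigr].$$

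Use the subadditivity of $x^{2/N}$, the inequality of arithmetic and geometric means, and (19). The left side of (18) is then at most

$$4^{1/N}\sum_{j=1}^L\Bigl[\frac1N\sum_m\rho_{jm}+(5/R)^{2/N}\Bigr]\le4^{1/3}\Bigl(2+\frac3{\ln n}\Bigr)\le4.\qquad\square$$

**Corollary 3.** *Let $N\ge3$, $n\ge3$, $p=n^N$, and let $1\le B\le p$ be an integer. There is a core of order $(n,\dots,n)$ such that every equivalent core $D$ satisfies, for some $k\le p$,*

$$F_{Bk}(D)\le C_N\left(\frac{\ln(B\ln p)}{\ln p}\right)^NF_k^*.$$

**Proof.** If $n<n_0(N)$ or $BR^6>n^{1/10}$, the quotient in parentheses is bounded below in terms of $N$, and we take $k=p$. Otherwise take the largest $L$ allowed in Theorem 3. Then $L\ge c_N\ln p/\ln(B\ln p)$, and some term of (18) is at most $4/L$. □

Thus, for $N\ge3$, Theorem 2 has the best possible order for every $B$, and the exponent in Corollary 1 cannot be lowered below $N$.

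Theorems 1 and 3 also describe the trade-off between different values of $k$. Suppose that fractions $\theta_1,\dots,\theta_L$ of the optima are demanded at $L$ prescribed counts. They can always be attained together if $\sum_j\theta_j^{1/N}\le1/11000$. For $N\ge3$, there are cores and counts for which they cannot be attained if $\sum_j\theta_j^{1/N}>4$.

## 6. A three-way example

One family of cores shows that the variance-of-squares cannot replace (6) in Theorem 2, and that the theorem has no counterpart for residuals.

Let $m\ge4$ be a power of two, and let $H$ be an orthogonal matrix of order $(m,m)$ with entries $\pm m^{-1/2}$. For a positive integer $d$ and $b>0$, put $n=m(d+1)$. Define a core $C$ of order $(m,n,n)$ through its slices $C_i$ by

$$\sum_{i=1}^mx_iC_i=\operatorname{diag}\bigl(H^{\mathrm T}x,\underbrace{bx,\dots,bx}_{d\text{ times}}\bigr)\qquad(x\in\mathbb R^m). \tag{22}$$

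The $i$th slice of $C\cdot(P_1,P_2,P_3)$ has the singular values of (22), with $x$ the $i$th column of $P_1$.

### 6.1. Variance-of-squares

**Proposition 1.** *Let $b^2=1/m$ and $d=2m^2$, so that $p$ is of order $m^7$. Every maximizer $D$ of the variance-of-squares satisfies $F_k(D)\le F_k^*/m$ for $1\le k\le m$.*

**Proof.** The sum of squares is invariant, so maximizing the variance-of-squares means maximizing the sum of fourth powers. For a matrix, this sum is at most the sum of the fourth powers of the singular values. The slice belonging to a unit vector $x$ therefore contributes at most $\|H^{\mathrm T}x\|_4^4+2\|x\|_4^4$.

We use the known uncertainty relation (cf. Larsen, 1990)

$$\|H^{\mathrm T}x\|_4^4+\|x\|_4^4\le1+1/m.$$

To verify it, note that the traceless diagonal matrices and their conjugates by $H$ form mutually orthogonal subspaces. The projections of $xx^{\mathrm T}-I/m$ onto them have squared norms $\|x\|_4^4-1/m$ and $\|H^{\mathrm T}x\|_4^4-1/m$, while its own squared norm is $1-1/m$.

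Each slice thus contributes at most $2+1/m$, and equality requires $x$ to be a signed coordinate vector. The core $C$ attains equality in every slice. Hence, for any maximizer, $P_1$ is a signed permutation matrix and all slices have spectral norm $m^{-1/2}$. This gives $F_k(D)\le k/m$. On the other hand, $C\cdot(H,I,I)$ has $m$ entries equal to one. □

In each mode, the slices of this $C$ are mutually orthogonal. After reordering, $C$ is therefore also a core of the higher-order singular value decomposition, which can thus suffer the same loss.

### 6.2. Residual sums of squares

Put $r_k(D)=\|C\|^2-F_k(D)$ and $r_k^*=\|C\|^2-F_k^*$.

**Proposition 2.** *Let $d=m$, so that $p$ is of order $m^5$. Let $B<\frac23\sqrt m$ be a positive integer and let $\Gamma>0$. For all sufficiently small $b$, no equivalent core $D$ satisfies $r_{Bk}(D)\le\Gamma r_k^*$ for all $k$.*

**Proof.** The core $C$ has $2m^2$ nonzero entries, so $r^*_{2m^2}=0$. The rotation $(H,I,I)$ gives $r_m^*\le m^2b^2$.

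Suppose that suitable rotations exist for a sequence $b\to0$. Pass to a subsequence along which they converge, and let $x_1,\dots,x_m$ be the columns of the limit of $P_1$. A slice has at least as many nonzero entries as its rank.

Each core of the sequence has at most $2Bm^2$ nonzero entries. By (22), its matrix $P_1$ has at most $2Bm$ nonzero entries, and so does the limit. Hence $\sum_i|\operatorname{supp}x_i|\le2Bm$. The limiting core has at most $Bm$ nonzero entries, so $\sum_i|\operatorname{supp}H^{\mathrm T}x_i|\le Bm$.

For a unit vector $x$ we have $\|H^{\mathrm T}x\|_\infty^2\le|\operatorname{supp}x|/m$. This gives $|\operatorname{supp}x|\,|\operatorname{supp}H^{\mathrm T}x|\ge m$, as in Donoho and Stark (1989). The two support sizes thus add up to at least $2\sqrt m$ for each $i$. It follows that $3Bm\ge2m\sqrt m$, a contradiction. □

We close with two limitations. The constants have not been optimized, and for the small cores common in applications the bounds give no useful numerical information. Also, no efficient method for the global maximization of (6) is claimed. Computing $F_1^*$ is already NP-hard for $N=3$ (Hillar and Lim, 2013), and the guarantee of Algorithm 1 refers only to the cores supplied to it.

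## References

Andersson, C.A., Henrion, R., 1999. A general algorithm for obtaining simple structure of core arrays in N-way PCA with application to fluorometric data. Comput. Statist. Data Anal. 31, 255–278.

Beck, J., Fiala, T., 1981. "Integer-making" theorems. Discrete Appl. Math. 3, 1–8.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press, Oxford.

De Lathauwer, L., De Moor, B., Vandewalle, J., 2000. A multilinear singular value decomposition. SIAM J. Matrix Anal. Appl. 21, 1253–1278.

Donoho, D.L., Stark, P.B., 1989. Uncertainty principles and signal recovery. SIAM J. Appl. Math. 49, 906–931.

Fahrbach, M., Ghadiri, M., 2025. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693.

Goel, A., Meyerson, A., 2006. Simultaneous optimization via approximate majorization for concave profits or convex costs. Algorithmica 44, 301–323.

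Henrion, R., Andersson, C.A., 1999. A new criterion for simple-structure transformations of core arrays in N-way principal components analysis. Chemom. Intell. Lab. Syst. 47, 189–204.

Hillar, C.J., Lim, L.-H., 2013. Most tensor problems are NP-hard. J. ACM 60, Article 45.

Kiers, H.A.L., 1992. TUCKALS3 core rotations and constrained TUCKALS modelling. Statist. Appl. 4, 659–667.

Kiers, H.A.L., 1998. Three-way SIMPLIMAX for oblique rotation of the three-mode factor analysis core to simple structure. Comput. Statist. Data Anal. 28, 307–324.

Kolda, T.G., 2001. Orthogonal tensor decompositions. SIAM J. Matrix Anal. Appl. 23, 243–255.

Kroonenberg, P.M., 1983. Three Mode Principal Component Analysis: Theory and Applications. DSWO Press, Leiden.

Larsen, U., 1990. Superspace geometry: the exact uncertainty relationship between complementary aspects. J. Phys. A 23, 1041–1061.

Marshall, A.W., Olkin, I., Arnold, B.C., 2011. Inequalities: Theory of Majorization and Its Applications, 2nd ed. Springer, New York.

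Nash, J.F., 1950. The bargaining problem. Econometrica 18, 155–162.

Ribot, A., 2026. Unifying singular value decompositions of tensors via aligned orthogonality. arXiv:2608.03202.

Ribot, A., Horobet, E., Seigal, A., Turatti, E.T., 2024. Decomposing tensors via rank-one approximations. arXiv:2411.15935.

Song, M., Xia, Y., 2024. Linear programming on the Stiefel manifold. SIAM J. Optim. 34; arXiv:2301.06918.

Vannieuwenhoven, N., Nicaise, J., Vandebril, R., Meerbergen, K., 2014. On generic nonexistence of the Schmidt–Eckart–Young decomposition for complex tensors. SIAM J. Matrix Anal. Appl. 35, 886–903.
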